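# Non-negative feature maps for powers of non-negative kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of a support vector machine (SVM) with a non-negative kernel looks like a non-negative matrix factorization (NMF) cost, but its feature matrices may have negative entries. We ask when they can be chosen non-negative. We prove that the $p$-th power of any non-negative kernel has exact non-negative features on any $N$ points once $p\ge1000N$, and that linear growth in $N$ is necessary. Up to the constant, this strengthens the FitzGerald–Horn theorem from positive semidefiniteness to complete positivity. We also treat data in the unit ball, of unrestricted size and dimension. There the polynomial kernel $(c+x^Ty)^d$ admits non-negative features for some offset $c$ if and only if $d$ is even. The smallest offset that serves all even degrees is $1+\sqrt2$.

## 1. Introduction

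Support vector machines and non-negative matrix factorization can be trained by very similar rules. Potluru et al. [1] wrote the dual SVM problem as an approximation of one class by the other in feature space. From this form they derived the MUNK algorithm, an analogue of the NMF updates of Lee and Seung [2]. It applies to kernels with non-negative values, their examples being the Gaussian and the polynomials of even degree.

NMF asks for more than non-negative inner products: the factors themselves must be non-negative. MUNK does not need this property. It is needed to read the features as additive parts. It is also needed to replace least squares by the Kullback–Leibler divergence, an instance of the Bregman extension suggested in [1]. The Gaussian kernel does have non-negative features, and these are now used to approximate attention [3]. This leaves the other example of [1], and more generally the powers of a non-negative kernel.

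Gram matrices of non-negative vectors are called completely positive [4]. On at most four points every non-negative kernel matrix is of this kind [5]. For the quadratic kernel there are counterexamples on six points [6] and on five [7], and further examples appear in [8]. For powers, the known guarantees concern positive semidefiniteness. FitzGerald and Horn [9] proved that entrywise powers $p\ge N-2$ preserve it for non-negative $N\times N$ matrices, and Hiai [10] extended this to entries of both signs. We know of no earlier result that gives, for general $N$, any exponent beyond which all these powers are completely positive.

In this paper we show that such an exponent exists and has order exactly $N$. Hence the even degree at which a polynomial SVM has non-negative features on every set of $N$ points also has order $N$. For data in the unit ball an offset removes the dependence on $N$. This works for every even degree and for no odd degree, even when the kernel is strictly positive.

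## 2. Complete positivity

We write $\odot$ for the entrywise product, $K^{\odot p}$ for the entrywise power, and $t_+=\max(t,0)$, applied entrywise to matrices. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite (PSD). By the Schur product theorem it is preserved under entrywise multiplication by a PSD matrix. All matrices are real and all kernels are PSD.

A matrix is *completely positive* (CP) if it is a finite sum $\sum_j u_ju_j^T$ with entrywise non-negative vectors $u_j$, which we call features. The CP matrices of size $N$ form a closed convex cone, and $N(N+1)/2$ features always suffice [4]. Integrals of CP matrices with non-negative weights are therefore CP. So are their entrywise products and principal submatrices.

We will use one sufficient condition:

$$S\succeq0,\quad \operatorname{tr}S\le1\quad\Longrightarrow\quad \mathbf 1\mathbf 1^T+S\ \text{ is CP}.\tag{1}$$

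To see it, write $S=\sum_j\lambda_je_je_j^T$ with unit eigenvectors. The vectors $\mathbf 1\pm e_j$ are non-negative, and their two outer products have average $\mathbf 1\mathbf 1^T+e_je_j^T$. Sum these averages with weights $\lambda_j$ and add $(1-\operatorname{tr}S)\mathbf 1\mathbf 1^T$.

## 3. SVM with non-negative features

Let $N$ points be divided into classes $A$ and $B$, and let $K$ be their kernel matrix. In the form used in [1], the dual SVM problem is

$$\min_{\alpha\ge0}\ \tfrac12\|\Phi(X_A)\alpha_A-\Phi(X_B)\alpha_B\|^2-\sum_i\alpha_i ,\tag{2}$$

where the columns of $\Phi(X_A)$ and $\Phi(X_B)$ are the mapped points. Given the labels, the objective and $K$ determine each other. So (2) can be written with non-negative matrices $\Phi(X_A),\Phi(X_B)$ exactly when $K$ is CP.

We study this condition for powers of kernels, and in particular for

$$k_{c,d}(x,y)=(c+x^Ty)^d,\qquad c\ge0,\quad d=1,2,\dots$$

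## 4. High powers

A fixed non-negative kernel matrix with unit diagonal and all other entries below one has diagonally dominant high powers, and these are CP [4]. The exponent in this argument grows without bound as two points approach each other. Our main result requires no separation.

**Theorem 1.** *If $G$ is an $N\times N$ PSD matrix and $p\ge1000N$ is real, then $(G_+)^{\odot p}$ is CP. In particular, the $p$-th power of a non-negative kernel is CP on any $N$ points, and so is $k_{c,d}$ for every $c\ge0$ and every even $d\ge2000N$.*

The last claim follows from the first by taking for $G$ the matrix of $k_{c,2}$.

We first write the power using a signed mixture of non-negative bumps, in which only narrow bumps can have negative weight. We then show that on $N$ points the narrow bumps can be absorbed by wider ones.

After deleting zero rows and rescaling, we may assume that $G_{ij}=x_i^Tx_j$ for unit vectors $x_i\in\mathbb R^N$. Put

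$$q=\frac{p-N-5/2}{3}\ge300N,\qquad \nu=q+\frac N2,\qquad \eta=\frac1{8N}.$$

For $0<s\le1$ and $z\in\mathbb R^N$ define

$$(\phi_{s,z})_i=\big(s-\|\sqrt2\,x_i-z\|^2\big)_+^q,\qquad P_s=\int_{\mathbb R^N}\phi_{s,z}\phi_{s,z}^T\,dz .$$

Each $P_s$ is CP. We also need the matrices

$$\Omega=\sum_{k\ge0}6^{-k}G^{\odot k},\qquad \Gamma=\mathbf 1\mathbf 1^T+\eta\,\Omega,$$

where $G^{\odot0}=\mathbf 1\mathbf 1^T$. Since $\operatorname{tr}\Omega=6N/5$, the matrix $\Gamma$ is CP by (1).

**Lemma 1.** *There are a constant $\kappa>0$ and a real function $w$ on $(0,1]$ such that*

$$(G_+)^{\odot p}=\kappa\,\Gamma\odot\int_0^1w(s)P_s\,ds.\tag{3}$$

*The function $w$ is non-negative on $[1/2,1]$ and satisfies*

$$|w(s)|\le8q\,(4s)^{-\nu},\qquad \int_{2/3}^1w(s)\,ds\ge\frac{3^{-\nu}}{200q}.\tag{4}$$

**Lemma 2.** *Let $0<s\le1/2$ and $2/3\le s'\le1$. Then $\Gamma\odot(L(s)P_{s'}-P_s)$ is CP, where*

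$$L(s)=16N\,(3s/2)^{2q-2N}\,(1030\,q/N)^{2N}.$$

Both lemmas are proved in the appendix. Scale mixtures of self-convolved bumps, as in Lemma 1, are a known source of positive definite radial functions [11]. Lemma 2 is related to the observation of Belton et al. [12] that, in size $N$, the first $N$ entrywise powers dominate the higher ones.

*Proof of Theorem 1.* Set

$$I_+=\int_{2/3}^1w\,ds,\qquad I_-=\int_0^{1/2}|w|L\,ds,\qquad \bar P=\frac1{I_+}\int_{2/3}^1wP_s\,ds .$$

The integral in (3) equals

$$\int_0^{1/2}|w|\,(L\bar P-P_s)\,ds+\int_0^{1/2}(w+|w|)P_s\,ds+\int_{1/2}^{2/3}wP_s\,ds+(I_+-I_-)\bar P .$$

Multiply entrywise by $\Gamma$. The first term becomes CP by Lemma 2, averaged over $s'$. The next two become products of CP matrices. It remains to check that $I_-\le I_+$.

Let $y=q/N\ge300$. Our bound on $|w|L$ is a constant times $s^{q-5N/2}$, so it is largest at $s=1/2$. Hence

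$$I_-\le64\,qN\,2^{-\nu}(9/16)^q(1374y)^{2N}.$$

Using (4) and $N^3\le3^N$ we get

$$\frac{I_-}{I_+}\le12800\,y^2N^3\,(3/2)^{N/2}(27/32)^q(1374y)^{2N}\le\Big[10^{11}y^4(27/32)^y\Big]^N .$$

The bracket is below $0.1$ at $y=300$ and decreases from there on. ∎

## 5. Low powers

The order of the exponent in Theorem 1 cannot be improved, even if only integer powers are allowed.

**Theorem 2.**

*(a) Let $c\ge0$, let $d$ be even, and let $N\ge2d+2$. There are $N$ points in the plane on which $k_{c,d}$ is not CP.*

*(b) For every real $p$ with $0<p\le(N-2)/4$ there is a non-negative PSD matrix $K$ of size $N$ such that $K^{\odot p}$ is not CP.*

*Proof.* (a) It suffices to take $N=2d+2$. Use the points $(1,a)$ with $a=j$ and $a=-(c+1)/j$, for $j=1,\dots,d+1$. The kernel is $(c+1+aa')^d$, and it vanishes on each of these $d+1$ pairs.

Every feature of a CP decomposition lies in the range of the kernel matrix. It is therefore given by a polynomial in $a$ of degree at most $d$. By non-negativity it must vanish at one point of each pair. So every feature is zero, which is impossible.

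(b) For integer $p$ apply (a) with $d=2p$, taking for $K$ the matrix of $k_{c,2}$. For non-integer $0<p<N-2$, FitzGerald and Horn [9] give a non-negative PSD matrix of size $N$ whose $p$-th power is not even PSD. ∎

Part (a) extends to all even degrees the six-point obstruction that Frenkel and Weiner [6] found for $d=2$.

## 6. Bounded data

Inputs to an SVM are usually normalized, and the offset can then be made large compared with the data. We call $k_{c,d}$ *CP on the ball* if its matrix is CP on every finite subset of the unit ball of $\mathbb R^n$, for every $n$.

**Theorem 3.**

*(a) If $d$ is even and $c\ge1+\sqrt2$, then $k_{c,d}$ is CP on the ball.*

*(b) If $d=2$ and $c<1+\sqrt2$, it is not.*

*(c) If $d$ is even and $c<1+e^{-2}$, it is not.*

*(d) If $d$ is odd, it is not CP on the ball for any $c\ge0$.*

The features for (a) are explicit. For a standard Gaussian vector $g$ put

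$$\sigma_g(x)=(g^Tx+\sqrt c)^2+(\sqrt2-1)c-\|x\|^2 .\tag{5}$$

This is non-negative on the ball because $(\sqrt2-1)c\ge1$. It is the sum of the three mutually orthogonal terms $(g^Tx)^2-\|x\|^2$, $\ 2\sqrt c\,g^Tx$ and $\sqrt2\,c$. Thus

$$\mathbb E\,\sigma_g(x)\sigma_g(y)=2(x^Ty)^2+4c\,x^Ty+2c^2=2k_{c,2}(x,y).$$

Products of $d/2$ independent copies give (a). The other parts are proved in the appendix.

The kernel is strictly positive on the ball whenever $c>1$. Parts (b) to (d) therefore show that zeros of the kernel are not the only obstruction. Table 1 collects the results.

| Data | Kernel | Always CP | Counterexamples |
|---|---|---|---|
| Any $N$ points | $p$-th power of a non-negative kernel | $p\ge1000N$ | $0<p\le(N-2)/4$ |
| Any $N$ points | $k_{c,d}$, $d$ even | $d\ge2000N$ | $d\le N/2-1$ |
| Unit ball | $k_{c,2}$ | $c\ge1+\sqrt2$ | $c<1+\sqrt2$ |
| Unit ball | $k_{c,d}$, $d$ even | $c\ge1+\sqrt2$ | $c<1+e^{-2}$ |
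| Unit ball | $k_{c,d}$, $d$ odd | no $c$ | every $c$ |

*Table 1. Existence of exact non-negative features. In the last three rows the number of points and the dimension are unrestricted.*

## 7. Conclusions

Raising any non-negative kernel to a power of order $N$ gives the SVM objective (2) non-negative factors on any $N$ points, and no smaller order suffices. These features depend on the given points. For bounded data and even degree, an offset of $1+\sqrt2$ times the squared radius gives one non-negative feature map on the whole ball.

We have not determined two constants. The threshold beyond which all real powers are CP lies between $N-2$, by [9], and $1000N$. We made no attempt to optimize the upper bound, and it would be interesting to know whether $N-2$ is the truth. For each even $d\ge4$, the best offset is located only within $[1+e^{-2},\,1+\sqrt2]$.

## Appendix

### A. Proof of Lemma 1

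Put $m=2q+N/2$, $b=\nu+1/2$ and $r=b+1$. Then $m+r+1=p$, $p\le3r$ and $r+1\le2q$. Fix an entry $t=G_{ij}$ and let $u=1-t\ge0$.

*The entries of $P_s$.* The Fourier transform of $(s-\|z\|^2)_+^a$ on $\mathbb R^N$ is

$$C_{a,N}\;s^{\mu/2}\,\|\xi\|^{-\mu}J_\mu(\sqrt s\,\|\xi\|),\qquad \mu=a+N/2,\quad C_{a,N}>0 .$$

Neumann's formula for the Bessel function [13, §5.43] states that

$$J_\nu(x)^2=\frac2\pi\int_0^{\pi/2}J_{2\nu}(2x\cos\theta)\,d\theta .$$

Square the transform for $a=q$, apply this formula, and substitute $v=s\cos^2\theta$. Since $2\nu=m+N/2$, the self-convolution of $(s-\|z\|^2)_+^q$ is a positive constant times

$$s^\nu\int_0^s(4v-\|z\|^2)_+^m\;v^{-\nu}\,\frac{dv}{\sqrt{v(s-v)}} .$$

The entry $(P_s)_{ij}$ is the value of this convolution at $z=\sqrt2(x_i-x_j)$, where $\|z\|^2=4u$. So for some $\kappa_0>0$ depending only on $q$ and $N$,

$$(P_s)_{ij}=\kappa_0\,s^\nu\int_0^s(v-u)_+^m\,v^{-b}(s-v)^{-1/2}\,dv.\tag{6}$$

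*The target.* From $\Gamma_{ij}=1+\eta/(1-t/6)$ we get

$$\frac1{\Gamma_{ij}}=1-\sum_{k\ge0}\beta_kt^k,\qquad \beta_k=\eta\,6^{-k}(1+\eta)^{-k-1}.$$

With $\mathrm B$ the beta function,

$$\int_0^1(v-u)_+^m(1-v)^{r+k}\,dv=\mathrm B(m+1,r+k+1)\,t_+^{p+k}.$$

Define

$$\theta_k=\frac{\mathrm B(m+1,r+1)}{\mathrm B(m+1,r+k+1)}=\prod_{l=1}^k\frac{p+l}{r+l}\le3^k,$$

$$R(v)=1-\sum_{k\ge0}\beta_k\theta_k(1-v)^k,\qquad F(v)=v^b(1-v)^rR(v).$$

Because $0\le\beta_k\theta_k\le\eta2^{-k}$, we have $3/4\le R\le1$ and $0\le R'\le1/4$ on $[0,1]$. Termwise integration gives

$$\int_0^1(v-u)_+^m\,v^{-b}F(v)\,dv=\mathrm B(m+1,r+1)\,\frac{t_+^p}{\Gamma_{ij}}.\tag{7}$$

*The weight.* Let

$$W(s)=-\frac1\pi\int_s^1\frac{F'(y)}{\sqrt{y-s}}\,dy,\qquad w(s)=s^{-\nu}W(s).$$

Since $F(1)=0$ and $\int_v^y[(y-s)(s-v)]^{-1/2}ds=\pi$, we have

$$\int_v^1W(s)(s-v)^{-1/2}ds=F(v).$$

Multiply (6) by $w(s)$, integrate over $s$, and exchange the integrals. The exchange is valid because $W$ and $(v-u)_+^mv^{-b}$ are bounded. Comparison with (7) gives (3).

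*The bounds.* On $[0,1]$,

$$|F'(v)|\le(b+r+1)\,(v(1-v))^{b-1}\le2r\,4^{1-b}\le8q\,4^{-\nu}.$$

As $|W|\le(2/\pi)\max|F'|$, the first bound in (4) follows.

For $1/2\le v<1$ we have $r/(1-v)-b/v\ge2$, and so

$$-F'(v)=v^b(1-v)^r\Big[R(v)\Big(\frac r{1-v}-\frac bv\Big)-R'(v)\Big]>0 .$$

Since $(y-s)^{-1/2}\ge1$, this gives $W(s)\ge F(s)/\pi\ge0$ for $s\ge1/2$. Finally,

$$\int_{2/3}^1w\,ds\ge\frac3{4\pi}\int_{2/3}^1s^{1/2}(1-s)^r\,ds\ge\frac{0.6}{\pi}\cdot\frac{3^{-\nu-5/2}}{r+1}\ge\frac{3^{-\nu}}{200q}.\qquad∎$$

### B. Proof of Lemma 2

Fix $z$ and put $\tau_i=\|\sqrt2x_i-z\|^2$. Define

$$H(\tau)=\Big(\frac{s-\tau}{s'-\tau}\Big)^q\quad(0\le\tau<s),\qquad H(\tau)=0\quad(\tau\ge s),$$

and let $h_i=H(\tau_i)$. Then $\phi_{s,z}=h\odot\phi_{s',z}$.

It suffices to show that $\Gamma\odot(\mathbf 1\mathbf 1^T-hh^T/L(s))$ is CP. The lemma then follows on multiplying entrywise by $L(s)\phi_{s',z}\phi_{s',z}^T$ and integrating over $z$. The case $h=0$ is clear. Otherwise some $\tau_i<1/2$, so $\|z\|\le3/\sqrt2$.

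For a vector $f$, let $\|f\|_*$ be the least $C\in[0,\infty]$ with $ff^T\odot\Omega\preceq C^2\Omega$. This is the operator seminorm of $y\mapsto f\odot y$ with respect to $(y^T\Omega y)^{1/2}$. Hence it is subadditive, it is submultiplicative under $\odot$, and $\|\mathbf 1\|_*=1$.

Write $\tau_i=2+\|z\|^2-6\zeta_i$ with $\zeta_i=x_i^T(\sqrt2z/3)$. Since $\|\sqrt2z/3\|\le1$, we have $|\zeta_i|\le1$ and $\zeta\zeta^T\preceq G$. Therefore

$$\zeta\zeta^T\odot\Omega\preceq G\odot\Omega=6(\Omega-\mathbf 1\mathbf 1^T)\preceq6\,\Omega .$$

It follows that the vector $\boldsymbol\tau=(\tau_i)$ satisfies $\|\boldsymbol\tau-\tau_j\mathbf 1\|_*\le6(\sqrt6+1)\le21$ for each $j$.

The function $H$ is $N$ times continuously differentiable because $q>N$. For $0\le\tau<s$ we have $(s-\tau)/(s'-\tau)\le3s/2<1$ and $s'-\tau\ge1/6$. For $k<N$ the Leibniz rule then gives

$$\frac{|H^{(k)}(\tau)|}{k!}\le\sum_{i+j=k}\frac{q^i(2q)^j}{i!\,j!}\Big(\frac{s-\tau}{s'-\tau}\Big)^{q-i}(s'-\tau)^{-k}\le(3s/2)^{q-N}\frac{(18q)^k}{k!}.$$

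The same bound holds for every divided difference of $H$ of order $k$ at non-negative nodes. Newton interpolation at the $N$ nodes $\tau_i$ reads

$$h=\sum_{k=0}^{N-1}H[\tau_1,\dots,\tau_{k+1}]\;(\boldsymbol\tau-\tau_1\mathbf 1)\odot\cdots\odot(\boldsymbol\tau-\tau_k\mathbf 1).$$

Using $\sum_{k\le N}a^k/k!\le(ea/N)^N$ for $a\ge N$, we obtain

$$\|h\|_*\le(3s/2)^{q-N}\sum_{k<N}\frac{(378q)^k}{k!}\le(3s/2)^{q-N}(1030\,q/N)^N .$$

Thus $\|h\|_*^2\le L(s)/(16N)$. Since $0\preceq\Gamma\preceq2\Omega$, we get

$$0\preceq\frac{hh^T\odot\Gamma}{L(s)}\preceq\frac{\Omega}{8N}=\eta\,\Omega .$$

So $\Gamma\odot(\mathbf 1\mathbf 1^T-hh^T/L(s))=\mathbf 1\mathbf 1^T+S$ with $0\preceq S\preceq\eta\Omega$. This matrix is CP by (1). ∎

### C. Proof of Theorem 3 (b)–(d)

Suppose that $k_{c,d}$ is CP on the ball. We first show that in each dimension $n$ there is a finite decomposition

$$k_{c,d}(x,y)=\sum_j\sigma_j(x)\sigma_j(y)\tag{8}$$

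into polynomials $\sigma_j$ of degree at most $d$ that are non-negative on the ball.

Take increasing finite subsets of the ball with dense union, such that no non-zero polynomial of degree at most $d$ vanishes on the first one. On each set the features lie in the range of the kernel matrix, so they are restrictions of polynomials of degree at most $d$. By the choice of the first set, these polynomials satisfy (8) identically. Carathéodory's theorem bounds the number of terms in terms of $n$ and $d$. The inequality $\sigma_j(x)^2\le k_{c,d}(x,x)$ bounds their coefficients. A convergent subsequence gives (8).

**Part (b).** Write $\sigma_j(x)=a_j+2b_j^Tx+x^TQ_jx$ with $Q_j$ symmetric. Let $Q_j^0$ be the traceless part of $Q_j$, and put

$$m_j=a_j+\operatorname{tr}Q_j/n,\qquad \rho_j=\|Q_j^0\|_F/n.$$

Comparing coefficients in (8) gives $\sum a_j^2=c^2$, $\ \sum a_jQ_j=0$ and $\sum b_jb_j^T=(c/2)I$. It also gives $\sum(\operatorname{tr}Q_jU)^2=\|U\|_F^2$ for every symmetric $U$. Hence

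$$\sum_jm_j^2=c^2+\frac1n,\qquad \sum_j\frac{\|b_j\|^2}n=\frac c2,\qquad \sum_j\rho_j^2=\frac{n(n+1)/2-1}{n^2}.$$

By the S-lemma [14], a quadratic that is non-negative on the unit ball becomes non-negative on $\mathbb R^n$ after subtracting $\mu(1-\|x\|^2)$ for some $\mu\ge0$. Apply this to $\sigma_j$, and put $a'=a_j-\mu$ and $Q'=Q_j+\mu I$. Then

$$a'\ge0,\qquad Q'\succeq0,\qquad \|b_j\|^2\le a'\|Q'\|_{\rm op},\qquad a'+\operatorname{tr}Q'/n=m_j .$$

From $n\rho_j\le\|Q'\|_F\le\operatorname{tr}Q'$ we get $a'\le m_j-\rho_j$. Also $\|Q'\|_{\rm op}\le\|Q_j^0\|_F+\operatorname{tr}Q'/n\le n\rho_j+m_j$. Therefore

$$\|b_j\|^2/n\le m_j\rho_j-\rho_j^2+m_j^2/n .$$

Sum over $j$, apply the Cauchy–Schwarz inequality, and let $n\to\infty$. The result is $c/2\le c/\sqrt2-1/2$, that is, $c\ge1+\sqrt2$. ∎

**Part (c).** The case $c=0$ follows from Theorem 2(a) by scaling. For $0<c<1+e^{-2}$ choose $\theta\in(0,1)$ with $|c-\theta|<e^{-2}\theta$.

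Let $X\sim\mathcal N(0,\theta I/n)$ and $V_j=\sigma_j(X)\sigma_j(-X)$. When $\|X\|\le1$ we have $\sum_j|V_j|=(c-\|X\|^2)^d$. In all cases $\sum_j|V_j|\le(c+\|X\|^2)^d$. As $n\to\infty$, $\|X\|^2$ tends to $\theta$ with all moments, so

$$\sum_j\mathbb E|V_j|\to(c-\theta)^d.\tag{9}$$

Let $f_j$ be the homogeneous part of $\sigma_j$ of degree $d$. Let $Z$ have independent circular complex Gaussian coordinates with $\mathbb E|Z_i|^2=\theta/n$. The part of $V_j$ of degree $2d$ is $f_j^2=\sum_\alpha\gamma_\alpha x^\alpha$. Keeping only the top degree of the Hermite expansion of $V_j$ gives

$$\mathbb EV_j^2\ge(\theta/n)^{2d}\sum_\alpha\gamma_\alpha^2\,\alpha!=\mathbb E|f_j(Z)|^4\ge\big(\mathbb E|f_j(Z)|^2\big)^2 .$$

By hypercontractivity, a polynomial $V$ of degree at most $k$ in Gaussian variables satisfies $(\mathbb EV^2)^{1/2}\le e^k\,\mathbb E|V|$ [15, Theorem 9.22 and §11.1]. From (8) we have $\sum_j|f_j(Z)|^2=\|Z\|^{2d}$. Hence

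$$\sum_j\mathbb E|V_j|\ge e^{-2d}\,\mathbb E\|Z\|^{2d}\ge(e^{-2}\theta)^d,$$

which contradicts (9). ∎

**Part (d).** Write $\sigma_j(x)=\sum_{l=0}^dT_{j,l}(x,\dots,x)$ with symmetric $l$-linear forms $T_{j,l}$. Polarizing (8) gives

$$\sum_jT_{j,l}(x_1,\dots,x_l)^2=\binom dl\frac{c^{d-l}}{l!}\sum_{\pi\in S_l}\prod_{a=1}^l x_a^Tx_{\pi(a)}.\tag{10}$$

Let $X_1,X_2,\dots$ be independent $\mathcal N(0,I/n)$ vectors, and put $\omega_j=\mathbb E\,T_{j,d}(X_1,\dots,X_d)^2$. By (10),

$$\sum_j\omega_j=n^{-d}\binom{n+d-1}d\ge\frac1{d!}.$$

Independently choose $j$ with probability proportional to $\omega_j$, and form the array

$$Y_{i_1\dots i_l}=T_{j,l}(X_{i_1},\dots,X_{i_l})/\sqrt{\omega_j},\qquad 0\le l\le d .$$

It is symmetric in its indices. It is also exchangeable: its law is unchanged by relabelling the positive integers. By (10) the second moments of its entries are bounded uniformly in $n$. Moreover $\mathbb EY_{1\dots d}^2=1$, and $\mathbb EY_{1\dots d}^4\le9^d$ by hypercontractivity.

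Along a subsequence $n\to\infty$ the array therefore converges in law. The limit, again written $Y$, is symmetric and exchangeable, has bounded second moments, and satisfies $\mathbb EY_{1\dots d}^2=1$. For finitely supported $\lambda$ with $\|\lambda\|<1$, the point $\sum_i\lambda_iX_i$ lies in the ball with probability tending to one. So in the limit

$$\sum_{l=0}^d\ \sum_{i_1,\dots,i_l}Y_{i_1\dots i_l}\lambda_{i_1}\cdots\lambda_{i_l}\ge0\quad\text{almost surely}.\tag{11}$$

We now use the Aldous–Hoover theorem [16, Theorem 7.22]. It represents an exchangeable array through independent uniform variables $\xi_S$ on $[0,1]$, indexed by finite sets $S$ of integers. Each entry is a function of those $\xi_S$ for which $S$ is contained in its set of indices. For distinct $i_1,\dots,i_d$, a single measurable function $f$ gives

$$Y_{i_1\dots i_d}=f\big((\xi_{\{i_a:\,a\in I\}})_{I\subseteq\{1,\dots,d\}}\big).$$

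Since $f$ is integrable and not almost everywhere zero, it has an average $\mu\ne0$ over some product $\prod_IU_I$ of intervals of positive length.

Take disjoint index sets $D_1,\dots,D_d$, each of size $m$. Condition on the event that $\xi_S\in U_I$ whenever $S$ consists of exactly one index from each $D_a$ with $a\in I$. This event has positive probability, and the $\xi_S$ remain independent after conditioning. Each entry depends on at most $2^d$ of them, so its conditional mean is bounded independently of $m$. An entry with one index in each of $D_1,\dots,D_d$ has conditional mean $\mu$.

Put $\lambda_i=y_a/\sqrt m$ for $i\in D_a$, and $\lambda_i=0$ elsewhere. The conditional expectation of (11) is a polynomial $Q_m(y_1,\dots,y_d)$ of degree at most $d$ that is non-negative for $\|y\|<1$. Its coefficients of degree below $d$ are $O(m^{(d-1)/2})$. Its coefficient of $y_1\cdots y_d$ is $d!\,\mu\,m^{d/2}$.

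Non-negativity at $y$ and $-y$ bounds the absolute value of the odd part of $Q_m$ by its even part on the ball. Since $d$ is odd, the even part is $O(m^{(d-1)/2})$ there. So every coefficient of the odd part is $O(m^{(d-1)/2})$. For large $m$ this contradicts the value of the coefficient of $y_1\cdots y_d$. ∎
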